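# An Exact Circle Test for Noncausal Iterative Learning Control with Trial-Varying Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Learning Control (ILC) is usually declared convergent when the eigenvalues of its $N\times N$ iteration matrix lie inside the unit circle. That test presumes the plant repeats exactly. This paper finds the test that applies on long trials when it does not. We take a finite noncausal learning filter $L$ and a family of scalar rational plants $P$, subject to a no-cancellation condition and an algebraic non-degeneracy condition. As $N\to\infty$, the worst-case growth per trial converges to $\min_r\sup_P\max_{|z|=r}|1-PL|$. Data loss at the end of the record has one possible effect: it can raise a limit below 1 to 1. In particular, we obtain the limiting joint spectral radius of every bounded non-commuting family of Toeplitz matrices of fixed bandwidth. For stable schemes, the same circles give the exact exponential height of the learning transients. For a regular nominal plant, the test also governs independent random jitter with a square-integrable density, even as its amplitude tends to zero subexponentially, and we find the exponentially small amplitude at which stability is lost. An example has spectral radius below $14/15$ for every $N$, yet diverges almost surely on long trials under jitter of size $0.88^N$.

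## INTRODUCTION

Iterative Learning Control (ILC) improves a feed-forward input by repeating a task. In each trial a plant $\mathbf P$ acts on $N$ input samples. The error is recorded, passed through a learning function $\mathbf L$, and added to the input. Learning is noncausal if $\mathbf L$ contains time advances, or lifts. For a fixed plant, each trial multiplies the error by $\mathbf F=\mathbf I-\mathbf P\mathbf L$.

The eigenvalues of $\mathbf F$ decide asymptotic convergence, and its singular values decide monotonic convergence [2, 3]. Koscielniak [1] studies the large transients that arise between these two conditions. That paper proposes z-domain tests to replace the matrix computations, stresses the data lost through lifts, and points to wave packets, called solitons, that move along the record as the trials proceed.

If the plant changes between trials, stability depends on products of different matrices. For causal learning the matrices are triangular, and necessary and sufficient conditions are known [4]. For noncausal learning one meets a joint spectral radius, for which the general threshold problem is undecidable [5]. Exponentially weighted norms give a sufficient condition. They go back to Arimoto, Kawamura and Miyazaki [6], and in the z-domain they amount to testing on a circle of adjustable radius [7].

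*We prove that, for non-degenerate families of plants and long trials, this sufficient condition is also necessary and gives the exact growth rate. We also determine the exponential height of the transients, and how little random variation is needed to overturn the eigenvalue test.*

The limiting eigenvalues of a single Toeplitz matrix were found by Schmidt and Spitzer, Hirschman, and Day [8–10]. Reichel and Trefethen [11] showed that its resolvent can be exponentially large. For differential operators, Sandstede and Scheel [12] distinguished instability of the limiting spectrum from "remnant" instability, which no exponential weight removes; Ref. [13] exhibits the second without the first. The closest work is that of Hu et al. [14]. They find that a weak periodic drive at the ends of a non-Hermitian chain couples two modes of different localization lengths, with a strength that grows exponentially in the length of the chain. That mechanism, including the exponent $N/2$ in Eq. (3) below, is to be credited to them. We are not aware of an earlier limit formula for the joint spectral radius, or for the almost-sure rate under random jitter. Here no drive is applied at the ends: within each trial the plant is time-invariant.

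### Toeplitz matrices

We use the delay variable $x=1/z$. If $f=\sum f_kx^k$ is a Laurent series about $0$, let $T(f)=(f_{i-j})_{i,j\ge0}$. A subscript $N$ denotes the leading $N\times N$ section, and $W$ reverses the order of the coordinates of a finite vector. Spectral radius is abbreviated to spr.

A *plant* is a rational function $P(x)$ that is finite at $0$. The *learning function* $L$ is a nonzero Laurent polynomial. Coefficients may be complex. The *symbol* of $P$ is $f_P=1-PL$. We treat two versions of the iteration matrix $F_N(P)$. They are the sections of

$$F(P)=I-T(P)T(L)\quad\text{(truncated)},\qquad F(P)=T(f_P)\quad\text{(run-on)}.$$

The truncated version is that of [1], with $F_N(P)=I-T_N(P)T_N(L)$. The homogeneous part of the input update is then $WF_N(P)^{\rm T}W$, whose products have the same growth. In the run-on version the output is recorded for a few extra samples, so that the lifts lose no data. The homogeneous part of the input update is then $T_N(f_P)$.

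For a family $\mathcal P$ of plants, the worst-case growth per trial is the joint spectral radius

$$\rho_N=\lim_{n\to\infty}\ \sup_{P_1,\dots,P_n\in\mathcal P}\|F_N(P_n)\cdots F_N(P_1)\|^{1/n}.$$

The scheme is exponentially stable under arbitrary changes of plant exactly when $\rho_N<1$. Replacing $\mathcal P$ by its convex hull does not change the supremum.

## Z-DOMAIN TESTS

We make two assumptions on the family.

**(H1)** The plants are holomorphic and uniformly bounded on some disc about $0$, and $L$ vanishes at none of their finite poles. Some symbol has a pole at $0$, and some symbol has a pole elsewhere, possibly at $\infty$.

**(H2)** At least one of the following holds.

- (a) The variable $x$ is a rational expression in finitely many of the symbols.
- (b) The plants are polynomials, the symbols and the constant 1 span a space of dimension at least 3, and there is no $d\ge2$ for which all symbols are functions of $x^d$.

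Let $M\ge1$ be the largest order of a pole of a symbol at $0$. Condition (a) holds as soon as two plants differ by the position of one simple pole or zero, since $P_1/P_2=(1-f_{P_1})/(1-f_{P_2})$ is then a Möbius function. Some assumption like (H2) is needed: the final example shows that Theorem 1 fails for a single plant.

### The circle test

Let $m_P(r)=\max_{|x|=r}|f_P(x)|$ if $P$ has no pole in $|x|\le r$, and $m_P(r)=\infty$ otherwise. Put

$$m(r)=\sup_{P\in\mathcal P}m_P(r),\qquad \rho_*=\min_{r>0}m(r).\tag{1}$$

By (H1), each $m_P$ is continuous with values in $[0,\infty]$, and $m$ tends to $\infty$ at both ends. So the minimum is attained, at a radius $r_*$, and it is finite. By the three-circles theorem, $\log m_P$ and $\log m$ are convex in $\log r$. Thus (1) is a convex problem in one variable that does not involve $N$.

If $m(r)<1$, then $PL$ has no zero on $|x|=r$ and has winding number $0$. The number of zeros of $P$ in $|x|<r$ is therefore the same for all plants and all such $r$. We say the scheme *stalls* if it is truncated, $\rho_*<1$, and this number is positive.

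**Theorem 1.** *Assume (H1) and (H2). If the scheme does not stall, then*
$$\lim_{N\to\infty}\rho_N=\rho_*.$$
*If it stalls, then $\rho_N\to1$. In the run-on version, $\rho_N\le\rho_*$ for every $N$.*

**Corollary 1.** *Let $\mathcal F$ be a bounded set of Laurent polynomials of bounded degree which, together with 1, spans a space of dimension at least 3. The joint spectral radius of $\{T_N(f):f\in\mathcal F\}$ converges to*
$$\inf_{r>0}\ \sup_{f\in\mathcal F}\ \max_{|x|=r}|f(x)|.$$

If the dimension is smaller, the matrices commute. So Corollary 1 covers every non-commuting family of this kind.

The same circles determine the transients. Let $\Theta_N$ be the supremum of the Euclidean operator norms of all products of the matrices $F_N(P)$, including the empty product.

**Theorem 2.** *Assume (H1) and (H2), that $\rho_*<1$, and that the scheme does not stall. Then*
$$\lim_{N\to\infty}\Theta_N^{1/N}=\inf\{\max(r,1/r):\ m(r)<1\}.$$

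### Small jitter

Consider a finite family satisfying (H1) and (H2). Let $r_0\le\infty$ be the radius of the largest disc about $0$ in which all its plants are holomorphic. Call a plant in the convex hull *regular* if its symbol

- has a pole of order $M$ at $0$;
- has a pole of modulus $r_0$ (at $\infty$ if $r_0=\infty$);
- is not a function of $x^d$ for any $d\ge2$.

Regular plants are dense in the convex hull. Indeed, only divisors $d$ of $M$ matter, so the convex weights need only avoid finitely many proper linear subspaces.

Let $f$ be the symbol of a regular plant. Order the solutions of $f(x)=\lambda$ on the Riemann sphere, with multiplicity, so that
$$0<|x_1(\lambda)|\le|x_2(\lambda)|\le\cdots.$$
Call the first $M$ roots *inner* and the others *outer*. As $\lambda\to\infty$, the inner roots tend to $0$ and the outer roots tend to the other poles. Say that $\lambda$ is *split* if
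$$|x_M(\lambda)|<\min(|x_{M+1}(\lambda)|,r_0),$$
and call any radius strictly between these two numbers *separating*.

The non-split values form a compact set. Let $\rho_0$ be their largest modulus, or $0$ if there are none. For a Laurent polynomial, $\rho_0$ is the radius of the Schmidt–Spitzer limiting spectrum [8]. For $R>\rho_0$ and $\kappa\ge0$ define

$$r_{\rm in}(R)=\max_{|\lambda|\ge R}|x_M(\lambda)|,\qquad r_{\rm out}(R)=\min_{|\lambda|\ge R}|x_{M+1}(\lambda)|,$$

$$\varrho(\kappa)=\inf\{R>\rho_0:\ r_{\rm in}(R)<e^{2\kappa}r_{\rm out}(R)\}.\tag{2}$$

Lemma 1 below gives $\varrho(0)=\min_rm_P(r)$, the circle test for this one plant.

Now let the plant on trial $n$ be $P+\xi_n\Delta$, with $|\xi_n|\le\varepsilon_N$. Write $\rho_N^{\rm worst}$ for the joint spectral radius. For random jitter take $\xi_n=\varepsilon_N\omega_n$, where the $\omega_n$ are independent and have a common square-integrable density $p$ supported in $[-1,1]$. Write $\rho_N^{\rm rand}$ for the almost-sure limit of the $n$th root of the norm of the product. It exists by the Furstenberg–Kesten theorem [15].

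**Theorem 3.** *Let the pair $\{P,P+\Delta\}$ satisfy (H1) and (H2), with $P$ regular. In the truncated version with $\rho_0<1$, assume also that $P$ has no zero in $|x|\le|x_M(1)|$. Let $0<\varepsilon_N\to0$ and $-N^{-1}\log\varepsilon_N\to\kappa<\infty$.*

*Then $\limsup\rho_N^{\rm worst}\le\varrho(\kappa)$. If $\kappa=0$, or $r_0=\infty$, or $\varrho(\kappa)>\rho_0$, then*
$$\lim_{N\to\infty}\rho_N^{\rm rand}=\lim_{N\to\infty}\rho_N^{\rm worst}=\varrho(\kappa).$$

The limit depends neither on the direction $\Delta$ nor on the density $p$. Suppose in particular that $\rho_0<1<\min_rm_P(r)$. By Lemma 1, the critical amplitude is

$$\varepsilon_N=\left(\frac{r_{\rm out}(1)}{r_{\rm in}(1)}\right)^{N/2+o(N)}.\tag{3}$$

For large $N$, exponentially smaller jitter cannot destabilize the scheme. Exponentially larger random jitter, still tending to zero, destabilizes it almost surely.

### Properties of the roots

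In the next two lemmas, $f$ is the symbol of a regular plant $P$.

**Lemma 1.** *On $(\rho_0,\infty)$, the function $r_{\rm in}$ is continuous and strictly decreasing, $r_{\rm out}$ is continuous and strictly increasing, and both are less than $r_0$. Moreover, $m_P(r)<R$ if and only if $R>\rho_0$ and $r_{\rm in}(R)<r<r_{\rm out}(R)$.*

*Proof.* The ordered moduli are continuous on the $\lambda$-sphere. This gives continuity, and $r_{\rm in}<r_0$. A point near a pole of modulus $r_0$, but of smaller modulus, is an outer root for some large $\lambda$. Hence $r_{\rm out}<r_0$.

Let $\rho_0<R'<R$, and let $x$ be an inner root attaining $r_{\rm in}(R)$. For small $\delta>0$, the point $(1+\delta)x$ is an inner root for a value of modulus greater than $R'$. So $r_{\rm in}(R')>r_{\rm in}(R)$. For outer roots use $(1-\delta)x$.

Finally, for $r<r_0$, the inequality $m_P(r)<R$ says that no root belonging to any $|\lambda|\ge R$ lies on $|x|=r$. In that case the number of roots inside the circle is constant for $|\lambda|\ge R$, and it equals $M$ near $\lambda=\infty$. The equivalence follows. ∎

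**Lemma 2.** *For $\lambda$ in a dense open set, the roots have distinct moduli.*

*Proof.* Otherwise, by Baire's theorem, two distinct holomorphic branches of the roots have equal modulus on a disc. Their ratio is then a constant $\zeta\ne1$, so $f(\zeta x)\equiv f(x)$. The pole at $0$ forces $\zeta^M=1$. Thus $f$ is a function of $x^d$, where $d\ge2$ is the order of $\zeta$. This contradicts regularity. ∎

## MATRIX EIGEN-SYSTEMS

Let $H_r$ be the space of sequences with norm $\|u\|_r^2=\sum|u_i|^2r^{2i}$. Its dual under the pairing $\ell^{\rm T}u$ is $H_{1/r}$. The substitution $x\to rx$ conjugates all our matrices by ${\rm diag}(r^i)$ and carries $H_r$ to $H_1$. We call this *rescaling*. It shows that $\|T(f_P)\|_r\le m_P(r)$.

We use three standard facts [16, Chs. 1–3]. They are stated on $H_1$, for $\varphi$ holomorphic near the unit circle, and transfer to $H_r$ by rescaling.

**(T1)** If $\varphi$ has no zero on the circle and has winding number $\nu$, then $T(\varphi)$ is Fredholm. Its kernel has dimension $\max(-\nu,0)$ and its cokernel has dimension $\max(\nu,0)$. If $\nu=0$, then $-\log|(T(\varphi)^{-1})_{00}|$ is the mean of $\log|\varphi|$ on the circle.

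**(T2)** Let $X=T(\varphi)+\text{compact}$ be invertible. Then $X_N$ is invertible for large $N$, with uniformly bounded inverses. Also $X_N^{-1}\to X^{-1}$ and $WX_N^{-1}W\to(T(\varphi)^{\rm T})^{-1}$ strongly.

**(T3)** Let $A_N$ be a fixed product of sections of operators of the form $T(\varphi)+\text{compact}$. Then $\|A_N\|\to\max(\|A\|,\|\tilde A\|)$, where $A$ and $\tilde A$ are the strong limits of $A_N$ and $WA_NW$.

By Neumann series and a finite covering, the bound in (T2) is uniform for $\lambda-X$ when $\lambda$ ranges over a compact subset of the resolvent set of $X$.

In both versions, $F(P)-T(f_P)$ has only finitely many nonzero columns. Hence $WF_N(P)W\to T(f_P)^{\rm T}$ strongly, if $P$ is holomorphic in the closed unit disc. Since $T(L)T(P)=T(LP)$, the truncated version satisfies

$$T(L)F(P)=T(f_P)T(L),\qquad F(P)T(P)=T(P)T(f_P).\tag{4}$$

For $\alpha\ne0$, the operators $\alpha+AB$ and $\alpha+BA$ are injective together and surjective together. So for $\lambda\ne1$ the same is true of $\lambda-F(P)$ and $T(\lambda-f_P)$. For a regular plant and $r<r_0$, the winding number of $\lambda-f_P$ on a root-free circle $|x|=r$ is the number of roots inside, minus $M$.

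### Limiting eigenvalues

The first lemma is classical for Toeplitz matrices [8–10]. We include a proof that also covers data loss.

**Lemma 3.** *Let $P$ be regular and $|x_M(\lambda_0)|=|x_{M+1}(\lambda_0)|<r_0$. Then the distance from $\lambda_0$ to the spectrum of $F_N(P)$ tends to $0$.*

*Proof.* Write $f=f_P$ and $s_k(\lambda)=\sum_{j\le k}\log|x_j(\lambda)|$. Let $\lambda\ne1$ be split, and put $X=\lambda-F(P)$. The ratio $\det X_{N-1}/\det X_N$ is the last diagonal entry of $X_N^{-1}$. Apply (T1), (T2) and Jensen's formula on a separating circle. This gives
$$N^{-1}\log|\det(\lambda-F_N)|\to\log|f_{-M}|-s_M(\lambda).$$
By Lemma 2, such $\lambda$ are dense near $\lambda_0$.

Suppose a small disc about $\lambda_0$ is free of eigenvalues along a subsequence. The functions on the left are then harmonic on the disc and uniformly bounded above. By Harnack's compactness theorem, the continuous function $s_M$ is harmonic there.

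Let $\alpha<j\le\beta$ be the indices with $|x_j(\lambda_0)|=|x_M(\lambda_0)|$, so that $\alpha<M<\beta$. Near $\lambda_0$, the functions $s_\alpha$ and $s_\beta$ are harmonic, because the product of the roots inside a fixed root-free circle is holomorphic in $\lambda$. Therefore
$$\frac{s_\beta-s_M}{\beta-M}-\frac{s_M-s_\alpha}{M-\alpha}$$
is harmonic, nonnegative, and zero at $\lambda_0$. It vanishes identically, so $|x_M|=|x_{M+1}|$ near $\lambda_0$. This contradicts Lemma 2. ∎

**Lemma 4.** *If the scheme stalls, each $F_N(P)$ has an eigenvalue tending to $1$.*

*Proof.* Rescale so that $m(1)<1$. By (T2), the resolvents of $F_N(P)$ are uniformly bounded on any sufficiently small circle about $1$, for large $N$. Suppose that the circle encloses no eigenvalue along a subsequence. The maximum principle then bounds $(I-F_N)^{-1}$. Passing to strong limits, $T(P)T(L)$ and its adjoint are bounded below, so $T(P)T(L)$ is invertible. But $T(P)$ is not surjective, since $P$ has a zero in the disc. ∎

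### Resolvents of nearly rank one

A winding number of one produces a single small singular value [16, Ch. 4]. We need the corresponding vectors at both ends of the record. In the next lemma, $T(\varphi)$ is formed from the Laurent series in the stated annulus, and infinite vectors are cut to length $N$ where necessary.

**Lemma 5.** *Let $0<t_1<t_2\le1$. Let $\varphi$ be holomorphic and zero-free in $t_1<|x|<t_2$, with winding number $1$. Suppose that, on every $H_t$ with $t_1<t<t_2$, the matrix $X$ is injective and $X-T(\varphi)$ is compact. Let $\ell,\ell'$ be nonzero vectors lying in every such $H_{1/t}$, with $\ell^{\rm T}T(\varphi)=0$ and $\ell'^{\rm T}X=0$. Then, along those $N$ for which $X_N$ is invertible,*
$$X_N^{-1}=c_N\big[(W\ell)\,\ell'^{\rm T}+o(1)\big],\qquad \liminf|c_N|^{1/N}\ge1/t_1.$$
*Here $c_N$ is a scalar and the error is measured in the unweighted trace norm.*

*Proof.* Choose a finitely supported vector $e$ with $\ell'^{\rm T}e=1$. Form $\hat X$ by placing $e$ in front of the columns of $X$. Since $X$ is injective with one-dimensional cokernel, $\hat X$ is invertible on every $H_t$. It differs from $T(\varphi/x)$ by a compact operator. Furthermore,
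$$\ell'^{\rm T}\hat X=(1,0,0,\dots),\qquad \ell^{\rm T}T(\varphi/x)=(c,0,0,\dots),$$
where $c\ne0$ because $T(\varphi/x)$ is invertible.

Let $Y=(\hat X_{N+1})^{-1}$. By (T2), for every $t\in(t_1,t_2)$ and large $N$,
$$|Y_{ij}|\le C_t\,t^{j-i},\qquad Y_{0j}\to\ell'_j,\qquad Y_{N-i,N}\to\ell_i/c.$$
Since $t<1$, the two limits also hold in the Euclidean norm, by dominated convergence.

The matrix $X_N$ is $\hat X_{N+1}$ with its first column and last row deleted. By Cramer's rule, $Y_{0N}\neq0$ when $X_N$ is invertible. The equation $X_Nu=b$ says that $\hat X_{N+1}(0,u)=(b,\beta)$ for some scalar $\beta$. Eliminating $\beta$ gives
$$(X_N^{-1})_{ij}=Y_{i+1,j}-\frac{Y_{i+1,N}\,Y_{0j}}{Y_{0N}}.$$
Put $c_N=-1/(cY_{0N})$. Then $|c_N|\ge C_t'\,t^{-N}$, with $C_t'>0$, for every $t\in(t_1,t_2)$. The second term has the asserted form. The first term has trace norm $O(N^2t'^{-N})$ for any $t'\in(t,t_2)$, which is $o(|c_N|)$. ∎

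## SOLITONS

The following picture motivates this section. Away from the ends, $\lambda^nx^{-i}$ solves the iteration whenever $f(x)=\lambda$. Packets made from outer roots travel forward along the record, and packets made from inner roots travel backward. For a fixed plant, a reflection preserves $\lambda$. If $\lambda$ is split, a round trip then attenuates by $|x_M(\lambda)/x_{M+1}(\lambda)|^N$. A change of plant allows the packet to return with a different value $\mu$. The round trip now has gain $|x_M(\mu)/x_{M+1}(\lambda)|^N$, which may be exponentially large.

Throughout this section, fix a finite family satisfying (H1) and (H2). Let $P$ and $Q$ be regular plants, possibly equal, with symbols $a$ and $b$. Write $x_j$ for the roots of $a=\lambda$ and $y_j$ for the roots of $b=\mu$. Put $A_N=F_N(P)$ and $B_N=F_N(Q)$.

### Forward and backward waves

Let $\lambda\ne1$ be split, with roots of distinct moduli and $|x_{M+1}|<\min(1,r_0)$. Define $\ell$ by
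$$\ell(x):=\sum_{i\ge0}\ell_ix^{-i}=\prod_{j\le M+1}(1-x_j/x)^{-1}.$$
For $g$ holomorphic in $0<|x|<r_0$, the $k$th entry of $\ell^{\rm T}T(g)$ is the coefficient of $x^{-k}$ in $\ell(x)g(x)$, expanded just outside $|x|=|x_{M+1}|$. The function $\ell(x)(\lambda-a(x))$ is holomorphic in $|x|<r_0$ and vanishes at $0$. Hence $\ell^{\rm T}T(\lambda-a)=0$.

Put $\ell'=\ell$ in the run-on version, and $\ell'^{\rm T}=\ell^{\rm T}T(L)$ in the truncated version. In the latter case $\ell'\neq0$, because $\ell'^{\rm T}T(P)=(1-\lambda)\ell^{\rm T}$. By (4), $\ell'^{\rm T}(\lambda-F(P))=0$. Lemma 5, on a thin annulus just outside $|x|=|x_{M+1}|$, gives

$$(\lambda-A_N)^{-1}=c_N\big[(W\ell)\ell'^{\rm T}+o(1)\big],\qquad\liminf|c_N|^{1/N}\ge|x_{M+1}|^{-1}.\tag{5}$$

Next let $\mu\ne1$ be split, with roots of distinct moduli and $|y_M|>1$. Define $v$ by
$$\sum_{i\ge0}v_ix^i=\frac{h(x)}{1-x/y_M},\qquad h(x)=\frac{\prod_\pi(1-x/\pi)}{\prod_{j>M}(1-x/y_j)}.$$
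Here $\pi$ runs over the nonzero poles of $b$, with multiplicity, and points at infinity contribute a factor $1$. Multiplying the series by $\mu-b$ gives $-b_{-M}x^{-M}\prod_{j<M}(1-x/y_j)$, which contains only negative powers. Hence $T(\mu-b)v=0$.

Put $v'=v$ in the run-on version and $v'=T(Q)v$ in the truncated version. In the latter case $T(L)v'=(1-\mu)v\ne0$. By (4), $(\mu-F(Q))v'=0$. Apply Lemma 5 to the transpose, with $\varphi(x)=\mu-b(1/x)$ and $t_1=1/|y_M|$. This gives

$$(\mu-B_N)^{-1}=c_N'\big[v'(Wv)^{\rm T}+o(1)\big],\qquad\liminf|c'_N|^{1/N}\ge|y_M|.\tag{6}$$

Equations (5) and (6) hold along those $N$ for which the inverses exist.

### Conversion at the ends

The next lemma shows that some commutator converts one wave into the other.

**Lemma 6.** *Let $U\subset\{|\lambda|>\rho_0(a)\}$ and $V\subset\{|\mu|>\rho_0(b)\}$ be open discs on which the above conditions hold. There exist $\lambda\in U$, $\mu\in V$, and a symbol $g$ of the family such that*
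$$\ell^{\rm T}K_gv\ne0,\qquad K_g=T(a)T(g)-T(g)T(a).$$

*Proof.* Note that $r_0>|y_M|>1$, so the pairing converges in $H_1$. The symbols have poles of order at most $M$ at $0$. Therefore only the columns $0,\dots,M-1$ of $K_g$ can be nonzero.

*Step 1: the functions $v_0,\dots,v_{M-1}$ of $\mu\in V$ are linearly independent.* Continue a linear relation analytically along a path to $\infty$ in $|\mu|>\rho_0(b)$ that avoids the critical values of $b$. All values on the path are split, so the continuation $y$ of $y_M$ remains inner and tends to $0$. The coefficients of $h$ stay bounded, and $h(0)=1$. Thus $v_i=y^{-i}(1+o(1))$, and the relation must be trivial.

*Step 2: $\ell^{\rm T}K_g\ne0$ for some $\lambda\in U$ and some $g$.* Suppose not. Since $\ell^{\rm T}T(a)=\lambda\ell^{\rm T}$, we have
$$\ell^{\rm T}T(g)\,T(\lambda-a)=\ell^{\rm T}K_g=0.$$
On $H_t$, for $t$ slightly larger than $|x_{M+1}|$, the cokernel of $T(\lambda-a)$ is one-dimensional. So $\ell^{\rm T}T(g-\beta)=0$ for a scalar $\beta$. This means that $\ell(x)(g(x)-\beta)$ is holomorphic in $|x|<t$. But $\ell(x)$ has poles at $x_1,\dots,x_{M+1}$. Hence

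$$g(x_1)=\dots=g(x_{M+1})\tag{7}$$

for every $\lambda\in U$ and every symbol $g$ of the family.

Under (H2)(a), this forces $x_M=x_{M+1}$ for all but finitely many $\lambda\in U$, a contradiction.

Under (H2)(b), choose $g$ outside the span of $1$ and $a$. Subtract a multiple of $a$, so that the order $k\geq0$ of its pole at $0$ is less than $M$. Equation (7) is preserved. Continue it to $\lambda=\infty$ as in Step 1. The inner roots are asymptotic to the $M$ values of $(a_{-M}/\lambda)^{1/M}$. If $0<k<M$, the values of $g$ at these roots cannot all agree. So $k=0$ and $g$ is a polynomial. By (7), it stays bounded along the continued outer root, which tends to $\infty$. Hence $g$ is constant, contrary to its choice.

Now fix $\lambda$ and $g$ by Step 2, and choose $\mu$ by Step 1. ∎

### The round trip

**Proposition 1.** *Let $R>\max(\rho_0(a),\rho_0(b))$ and*
$$1<\sigma<r^{\,b}_{\rm in}(R)/r^{\,a}_{\rm out}(R).$$
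*There exist $c>0$ and a plant $P'$ of the family with the following property. Put $C_N=A_NF_N(P')-F_N(P')A_N$. For every large $N$, either $\max({\rm spr}\,A_N,{\rm spr}\,B_N)>R$, or there are integers $j,k\ge0$ such that*
$$|{\rm tr}(C_NA_N^jC_NB_N^k)|\ge c\,\sigma^NR^{j+k}.\tag{8}$$

*Proof.* By continuity and Lemma 2, choose $\lambda,\mu\ne1$ of modulus greater than $R$, with roots of distinct moduli and $|y_M|>\sigma|x_{M+1}|$. Rescale so that $|x_{M+1}|<1<|y_M|$. This changes neither traces nor eigenvalues. All these conditions are open. By Lemma 6 we may therefore also assume that $\ell^{\rm T}K_gv\ne0$, where $g=f_{P'}$.

Consider those $N$ for which both spectral radii are at most $R$, and let
$$\tau_N={\rm tr}\big[C_N(\lambda-A_N)^{-1}C_N(\mu-B_N)^{-1}\big].$$
The $C_N$ are uniformly bounded, since $r_0>1$. By (5) and (6),
$$\frac{\tau_N}{c_Nc_N'}=(\ell'^{\rm T}C_Nv')\,(v^{\rm T}WC_NW\ell)+o(1).$$
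Now $WC_NW\to-K_g^{\rm T}$ strongly, so the second factor tends to $-\ell^{\rm T}K_gv$. In the run-on version the first factor tends to $\ell^{\rm T}K_gv$. In the truncated version, by (4), it tends to
$$\ell^{\rm T}K_gT(L)v'=(1-\mu)\,\ell^{\rm T}K_gv.$$
These limits are nonzero. Hence $|\tau_N|\ge\sigma^N$ for large $N$.

Expand both resolvents in Neumann series. If (8) failed for all $j,k$, we would have
$$|\tau_N|\le\frac{c\,\sigma^N}{(|\lambda|-R)(|\mu|-R)}.$$
This is impossible for small $c$. ∎

## TRIAL-VARYING PLANTS

### Proof of Theorem 1: lower bound

Fix $0<R<\rho_*$. We show that $\liminf\rho_N\ge R$.

The closed sets $\{r:m_P(r)\le R\}$ have empty intersection. By (H1), some finite intersection of them is compact. So finitely many of them already have empty intersection. Enlarge this finite subfamily until it satisfies (H1) and (H2). It suffices to prove the bound for this subfamily.

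For a regular plant, $\{r:m_P(r)\le R\}$ is a compact, possibly empty, subinterval of $(0,r_0)$. Regular plants are dense, so these intervals have no common point. By Helly's theorem on the line, there are regular plants $P$ and $Q$, possibly equal, whose intervals are disjoint. Call their symbols $a$ and $b$.

We record a consequence of Proposition 1. For any regular symbols $a',b'$ and any $R'>\max(\rho_0(a'),\rho_0(b'))$,

$$r_{\rm in}^{\,b'}(R')>r_{\rm out}^{\,a'}(R')\quad\Longrightarrow\quad\liminf\rho_N\ge R'.\tag{9}$$

Indeed, suppose $\rho_N\le R'$. Then the first alternative of Proposition 1 fails. The trace in (8) is a signed sum of four traces of products of $j+k+4$ matrices from the convex hull. Its modulus is thus at most $4NR'^{\,j+k+4}$. This contradicts (8) for large $N$.

*Case 1: $\rho_0(a)<R$ and $\rho_0(b)<R$.* By Lemma 1 and disjointness, the larger of the two values $r_{\rm in}(R)$ is at least the smaller of the two values $r_{\rm out}(R)$. For $R'$ slightly less than $R$, the inequality is strict. Apply (9), with $a',b'\in\{a,b\}$, and let $R'\uparrow R$.

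*Case 2: one of the two, say $\rho_0(a)$, is at least $R$.* Take a non-split $\lambda_0$ with $|\lambda_0|=\rho_0(a)$. It is a limit of split values, so $|x_M(\lambda_0)|\le r_0$.

If this inequality is strict, then $|x_M(\lambda_0)|=|x_{M+1}(\lambda_0)|$. Lemma 3 gives $\liminf\rho_N\ge|\lambda_0|\ge R$.

If equality holds, then $r^{\,a}_{\rm in}(R')\to r_0$ as $R'\downarrow\rho_0(a)$. Meanwhile $r^{\,a}_{\rm out}(R')$ decreases and stays away from $r_0$. So (9) applies with $a'=b'=a$ and some $R'>R$.

This proves $\liminf\rho_N\ge\rho_*$. If the scheme stalls, Lemma 4 gives $\liminf\rho_N\ge1$.

### Proof of Theorem 1: upper bound

In the run-on version, $\|F_N(P)\|_{r_*}\le\rho_*$ for all $N$ and $P$, and we are done.

For the truncated version, let $r<r'$ with $m(r')<\infty$. The maximum principle, applied to $x^Mf_P$, gives
$$m(r)\le(r'/r)^Mm(r').\tag{10}$$
The plants $P=(1-f_P)/L$ are uniformly bounded on any circle between $r$ and $r'$ that avoids the zeros of $L$, and hence inside it. By Montel's theorem, $\mathcal P$ is totally bounded in the supremum norm on $|x|=r$.

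Rescale so that $r=1$, and write $m=m(r)$. Telescoping and (4) give
$$F(P_n)\cdots F(P_1)=I-\sum_{k=1}^nT(P_k)\,T(f_{P_{k-1}})\cdots T(f_{P_1})\,T(L).$$
The norm of this product is at most $Cn\max(1,m)^n$. If $m<1$ and the scheme does not stall, then $L$ has winding number zero and $T(L)$ is invertible. In that case (4) improves the bound to $Cm^n$.

The strong limit at the other end of the record is a product of the operators $T(f_{P_k})^{\rm T}$. Its norm is at most $m^n$. By (T3) and total boundedness, for every fixed $n\ge1$,

$$\limsup_{N\to\infty}\ \sup_{P_1,\dots,P_n}\|F_N(P_n)\cdots F_N(P_1)\|_r\le
\begin{cases}Cm^n&\text{if }m<1\text{ and there is no stall},\\ Cn\max(1,m)^n&\text{always}.\end{cases}\tag{11}$$

Here $C$ does not depend on $n$. The supremum on the left is at least $\rho_N^n$. Take $n$th roots and let $n\to\infty$. Then let $r\uparrow r_*$, using (10). This gives $\limsup\rho_N\le\rho_*$ if there is no stall, and $\limsup\rho_N\le1$ if there is. ∎

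### Proof of Corollary 1

If all the matrices are lower triangular, or all are upper triangular, both sides equal $\sup|f_0|$. Otherwise, let $d$ be the largest integer such that every $f\in\mathcal F$ is a function of $x^d$. Sorting the indices by residue modulo $d$ splits each $T_N(f)$ into Toeplitz blocks of sizes $\lfloor N/d\rfloor$ and $\lceil N/d\rceil$. This reduces the claim to $d=1$. Now apply the run-on version of Theorem 1, with $L=x^{-M}$ and $P=x^M(1-f)$. ∎

### Proof of Theorem 2

Let $J=\{r:m(r)<1\}$. This is an interval, and it has interior points by (10). Fix an interior point $r$. By (11), or directly in the run-on version, all products of some fixed length are contractions in $\|\cdot\|_r$ for large $N$. So all products are uniformly bounded in that norm. Consequently $\Theta_N\le C\max(r,1/r)^N$, which is the upper bound.

If $1$ lies in the closure of $J$, the lower bound is just $\Theta_N\ge1$.

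Suppose $\sup J<t<1$. Convexity gives $m(t)>1$. Pass to a finite subfamily that still has this property and satisfies (H1) and (H2). It has a regular plant $P$ with $m_P(t)>1$ and $m_P(r_*)<1$. By Lemma 1, $\rho_0<1$ and $r_{\rm out}(1)\le t$. Choose $|\lambda|>1$, with roots of distinct moduli, so that $|x_{M+1}(\lambda)|$ is arbitrarily close to $r_{\rm out}(1)$. The Neumann series gives
$$\|(\lambda-F_N(P))^{-1}\|\le\Theta_N/(|\lambda|-1).$$
Comparison with (5) yields $\liminf\Theta_N^{1/N}\ge1/t$. Let $t\downarrow\sup J$.

If $1<t<\inf J$, the same argument gives $r_{\rm in}(1)\ge t$. Then (6) yields $\liminf\Theta_N^{1/N}\ge t$. Let $t\uparrow\inf J$. ∎

## RANDOM JITTER

We now prove Theorem 3. In this section, abbreviate
$$F=F_N(P),\qquad G=F_N(P+\Delta)-F_N(P),\qquad\varepsilon=\varepsilon_N,\qquad\varrho=\varrho(\kappa).$$
The matrix on a trial is $F+\xi G$. Both $\|F\|_t$ and $\|G\|_t$ are bounded in $N$, for each $t<r_0$.

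### Upper bound

Fix $R>\varrho$, so that $r_{\rm in}(R)<e^{2\kappa}r_{\rm out}(R)$. For every $|\lambda|\ge R$, the operator $\lambda-F(P)$ is invertible on $H_t$ for each separating radius $t$. For $\lambda=1$ in the truncated version, this uses the assumption on the zeros of $P$, which makes both $T(P)$ and $T(L)$ invertible.

We claim that, for some $t<r_0$ and all large $N$,
$$\|F^n\|_t\le D_NR^n\quad(n\ge0),\qquad\text{where }\varepsilon_ND_N\to0.\tag{12}$$

If $\kappa=0$, one radius $t$ is separating for all $|\lambda|\ge R$. Then (T2) and Cauchy's formula give (12) with $D_N$ constant.

If $\kappa>0$, choose $t_1\le t_2<r_0$ with
$$t_1<r_{\rm out}(R),\qquad t_2>r_{\rm in}(R),\qquad t_2/t_1<e^{2\kappa}.$$
Every $|\lambda|\ge R$ has a separating radius that is at least $t_1$, and one that is at most $t_2$. The eigenvalues of $F$ are bounded in $N$. So (T2) and a finite covering show that, for large $N$, none has modulus at least $R$, and that on $|\lambda|=R$
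$$|((\lambda-F)^{-1})_{ij}|\le C\begin{cases}t_1^{\,j-i},&i\ge j,\\ t_2^{\,j-i},&i\le j.\end{cases}$$
Take $t=\sqrt{t_1t_2}$. Cauchy's formula gives (12) with $D_N=C'N(t_2/t_1)^{N/2}$.

Introduce the norm $\|u\|_*=\sup_{n\ge0}R^{-n}\|F^nu\|_t$. Then $\|F\|_*\le R$ and $\|G\|_*\le D_N\|G\|_t$. Hence, uniformly for complex $|\xi|\le2\varepsilon$,
$$\|F+\xi G\|_*\le R+o(1),\qquad\|\varepsilon G\|_*=o(1).\tag{13}$$
Letting $R\downarrow\varrho$ proves the upper bound.

Since $\rho_N^{\rm rand}\le\rho_N^{\rm worst}$, it remains to prove $\liminf\rho_N^{\rm rand}\ge\varrho$. We may assume $\varrho>0$.

### A growing product with two interventions

Fix $0<R<\varrho$, with $R>\rho_0$ if $\varrho>\rho_0$. We claim that for all large $N$ there is a product $\Omega$ of length $d_N\to\infty$ such that
$${\rm spr}\,\Omega\ge R^{d_N},\tag{14}$$
in which at most two factors equal $\varepsilon G$ and all the others equal $F$. Whenever ${\rm spr}\,F\ge R$, we can take $\Omega=F^N$.

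Suppose first that $\varrho=\rho_0$. Then $r_0=\infty$ or $\kappa=0$, by hypothesis. If $r_0=\infty$, all roots are finite. If $\kappa=0$, then $r_{\rm in}<r_{\rm out}$ throughout $(\rho_0,\infty)$, so by Lemma 1 $r_{\rm in}$ stays away from $r_0$. In either case a non-split value of modulus $\rho_0$ satisfies the hypothesis of Lemma 3. So ${\rm spr}\,F\ge R$ for large $N$.

Suppose next that $\varrho>\rho_0$. By Lemma 1 we can choose $\sigma$ with
$$e^{2\kappa}<\sigma<r_{\rm in}(R)/r_{\rm out}(R).$$
Apply Proposition 1 with $Q=P$, and consider an $N$ for which (8) holds. Then $C_N=FG-GF$. The trace in (8) is a signed sum of four traces of the form ${\rm tr}(GF^{j'}GF^{k'})$, with $j'+k'=j+k+2$. One of the corresponding products $\Omega=(\varepsilon G)F^{j'}(\varepsilon G)F^{k'}$, of length $d_N=j+k+4$, therefore satisfies
$$|{\rm tr}\,\Omega|\ge c'\varepsilon^2\sigma^NR^{d_N}\ge e^{c''N}R^{d_N},\qquad c''>0.$$
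Since $|{\rm tr}\,\Omega|\le N\,{\rm spr}\,\Omega\le NC^{d_N}$, both (14) and $d_N\to\infty$ follow.

### From the chosen product to a random one

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. For vectors $U,V$ in a normed space, not both zero, the function*
$$\xi\mapsto\log\|U+\xi V\|-\log\max(\|U\|,\|V\|)$$
*has norm at most $C_0$ in $L^2[-1,1]$.*

*Proof.* Normalize the maximum to $1$. The function is at most $\log2$. A norming functional for the larger vector gives $\|U+\xi V\|\ge|\alpha+\beta\xi|$, with $\max(|\alpha|,|\beta|)=1$. If $|\beta|\le1/2$, this is at least $1/2$. Otherwise it is at least $|\xi-\xi_0|/2$ for some real $\xi_0$. The negative part of $\log|\xi-\xi_0|$ is square integrable, uniformly in $\xi_0$. ∎

For $s\in\mathbb C$, define
$$\gamma_N(s)=\lim_{n\to\infty}n^{-1}\,\mathbb E\log\|(F+s\omega_nG)\cdots(F+s\omega_1G)\|.$$
Then $\log\rho_N^{\rm rand}=\gamma_N(\varepsilon)$, by [15].

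Define $\Gamma_N(s)$ in the same way, per factor, for a modified product. Repeat $\Omega$ periodically, keep its factors $\varepsilon G$, and replace each factor $F$ by an independent copy of $F+s\omega G$.

We compare these two exponents. Let $1/2\le\theta\le1$, and let $p_\theta$ be the density of $\theta\omega$. Condition on all factors of a product except one, say $F+\xi\varepsilon G$. The product then has the form $U+\xi V$, where $V$ is the product with $\varepsilon G$ in that position. Lemma 7 and the Cauchy–Schwarz inequality show two things.

- Changing the density of $\xi$ from $p_\theta$ to $p$ lowers the expected logarithm of the norm by at most $C_0\|p-p_\theta\|_2$.
- Replacing a factor $\varepsilon G$ by $F+\theta\varepsilon\omega G$ lowers it by at most $C_0\|p_\theta\|_2\le2C_0\|p\|_2$.

Making these changes one factor at a time, we obtain
$$\gamma_N(\varepsilon)\ge\Gamma_N(\theta\varepsilon)-\frac{4C_0\|p\|_2}{d_N}-C_0\|p-p_\theta\|_2.\tag{15}$$

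To bound $\Gamma_N$ from below we use subharmonicity, in the spirit of Herman [17]. The expected logarithm of the norm of a finite product is subharmonic in $s$. By submultiplicativity, its normalized values over $2^k$ periods decrease to $\Gamma_N$. So $\Gamma_N$ is subharmonic. By (14) and (13), which holds for every number larger than $\varrho$,
$$\Gamma_N(0)\ge\log R,\qquad\sup_{|s|\le2\varepsilon}\Gamma_N(s)\le\log\varrho+o(1).$$

Fix $\theta_0\in(1/2,1)$, and slit the disc $|s|<2\varepsilon$ along $[\theta_0\varepsilon,\varepsilon]$. The harmonic measure $\eta$ of the slit, seen from $0$, is positive and independent of $N$. By the two-constants theorem [18, Ch. 4], $\Gamma_N(0)$ is at most $\eta$ times the supremum on the slit, plus $1-\eta$ times the supremum on the circle. Hence
$$\sup_{\theta_0\le\theta\le1}\Gamma_N(\theta\varepsilon)\ge\log\varrho-\eta^{-1}\log(\varrho/R)-o(1).$$
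Together with (15), this gives
$$\liminf_{N\to\infty}\gamma_N(\varepsilon_N)\ge\log\varrho-\eta^{-1}\log(\varrho/R)-C_0\sup_{\theta_0\le\theta\le1}\|p-p_\theta\|_2.$$
First let $R\uparrow\varrho$, and then $\theta_0\uparrow1$. The last term tends to zero because dilation is continuous in $L^2$. This completes the proof of Theorem 3. ∎

## NONCAUSAL 2-TERM LEARNING

Take the exponentially damped plant of [1], with a single lift, in the truncated version:
$$P=\frac{A}{1-Bx},\qquad L=1+\frac1x,\qquad A=\frac13,\qquad B=\frac45.$$
Then $M=1$, $r_0=5/4$, and
$$f=1-\frac{q(x)}3,\qquad q(x)=\frac{1+x}{x(1-Bx)}.$$
Write $\lambda=1-k/3$.

*The eigenvalue test is passed for every $N$.* Multiply $\lambda-F_N$ on the left by $3T_N(1-Bx)$. The result is a tridiagonal Toeplitz matrix, with diagonal $1-k$, superdiagonal $1$ and subdiagonal $Bk$. It can be singular only if
$$(1-k)^2=4Bk\cos^2\frac{j\pi}{N+1}$$
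for some $1\le j\le N$. This forces $k$ to be real, with $1/5<k<5$. All eigenvalues therefore lie in $(-2/3,\,14/15)$.

*The circle test fails.* On $(0,5/4)$, the function $q$ increases to the right of $1/2$. So for $4/5\le r<5/4$ we have $q(r)\ge25/4$ and $|f(r)|\ge13/12$. For $r\le4/5$,
$$f(-r)=1+\frac{1-r}{3r(1+Br)}\ge1+\frac{25}{492}.$$
Thus $\min_rm_P(r)>1.05$. Add a second plant with a different value of $B\in(0,1)$, however close to $4/5$. By Theorem 1, $\rho_N>1.05$ for all large $N$.

*Random jitter diverges.* Take $\Delta=\partial P/\partial B$. Then $\Delta/P=x/(1-Bx)$ is a Möbius function, so (H2)(a) holds. The plant $P$ is regular and has no finite zeros. Theorem 3 gives $\rho_N^{\rm rand}>1.05$ for large $N$, whenever $\varepsilon_N$ tends to zero subexponentially.

*The critical amplitude is exponentially small.* In the variable $z=1/x$, the roots satisfy
$$z^2+(1-k)z+Bk=0.$$
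They have equal modulus only if $(1-k)^2=4Bkc$ for some $c\in[0,1]$, that is, only if $k\in[1/5,5]$.

If both roots lie in $|z|<1$, the Schur–Cohn test gives
$$\big|1-(1+B)k+B|k|^2\big|<1-B^2|k|^2.$$
But $|\lambda|\ge1$ means ${\rm Re}\,k\le|k|^2/6$, and then the real part of the expression on the left is at least $1$. So every $|\lambda|\ge1$ is split, with $|x_1|\le1$. Equality holds at $\lambda=1$. Therefore $\rho_0<1$ and $r_{\rm in}(1)=1$.

At $\lambda=-1$ the outer root is $(5+\sqrt{5.8})/9.6<0.772$. Hence $r_{\rm out}(1)<0.88^2$. By (3), random jitter of amplitude $0.88^N$ causes almost-sure divergence for all large $N$.

## CONCLUSION

For families satisfying (H1) and (H2), the long-trial growth rate of noncausal ILC is given by a one-variable convex minimization and a count of zeros. No choice of norm or Lyapunov function can certify a better limiting rate. When the scheme passes the circle test and does not stall, the passing circle nearest to the unit circle fixes the exponential height of the transients. A regular plant with $\rho_0<1$ whose circle-test value exceeds 1 tolerates only exponentially small jitter, under the assumptions of Theorem 3.

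These results are asymptotic in $N$, and we have given no explicit trial length from which they apply. They concern growth rates and do not decide monotonic convergence in the Euclidean norm. Multivariable plants, and the exact almost-sure rate at a fixed jitter amplitude, are not treated here.
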